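\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{clt}{Central limit theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\large\bf A Short Proof of the Oracle Property for\\ Regularized Nonlinear Regression with Dependent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
You, Yoon, Wu, Choi and Lim stated an oracle property for penalized weighted least squares in nonlinear regression with mixing errors of unknown mean. We derive it from one three-term identity for the score. The proof needs no theory of the unpenalized estimator, no convergence of the Hessian and no uniform law of large numbers. Sparsity and asymptotic normality are obtained under the original assumptions. The printed limit formula is false in general, so we prove it with two corrections: the active block is extracted before inversion, and the penalty bias is evaluated at the estimate. The bias may be evaluated at the true parameter under a curvature condition that SCAD satisfies when its tuning parameter tends to zero. Examples show that both corrections are needed.
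\end{quotation}

\section{Introduction}

Nonlinear regression models often have more parameters than the data determine well, and a penalty is then used to select among them. Prompted by head-neck tracking data, \citet{you} studied this problem for
\begin{equation}\label{eq:model}
y_t=f(x_t;\theta_0)+\epsilon_t,\qquad t=1,\dots,n,
\end{equation}
with serially dependent errors of unknown mean. Such errors arise on taking logarithms in a multiplicative model. Their main result, Theorem 2, is an oracle property: the zero parameters are estimated as exactly zero, and the estimates of the others are asymptotically normal.

Their proof goes through the Hessian of the least squares criterion. It splits the Hessian into four terms to prove consistency of the unpenalized estimator. It then uses an integral mean value theorem and a uniform comparison of Hessians to prove asymptotic normality of that estimator. Finally, it adapts both arguments to the penalized estimator. The delicate point is that second derivatives of $f$ are paired with the errors at data-dependent parameter values, where a variance bound for a fixed parameter does not apply.

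We avoid these steps by writing the score in terms of difference quotients, as in \eqref{eq:identity}. The quotients are expanded about $\theta_0$. Their leading terms are combinations of finitely many fixed vectors, for which Chebyshev's inequality suffices. Their remainders are so small that the Cauchy--Schwarz inequality suffices, and that inequality holds for all parameter values at once. Hence the score is asymptotically linear. Both parts of the oracle property are then read off one first-order condition, and integrating the score shows that the estimator exists. The argument also reveals that the printed limit formula needs correction; Section \ref{sec:results} says exactly how.

The asymptotic theory of nonlinear least squares goes back to \citet{jennrich} and \citet{wu}, and our inner product notation is adapted from the former. The closest predecessor of \citet{you} is \citet{yoon}, who treated independent errors by the Hessian method together with a uniform law of large numbers.

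The passage from a linear score to the oracle property is standard, and we claim no novelty for it. The comparison on a sphere and the use of first-order conditions follow \citet{fanli}. \citet{johnson} take asymptotic linearity of an estimating function as a hypothesis. \citet{suzuki} give similarly brief arguments for a different estimator, whose loss is replaced by an exact quadratic. Our contribution is a direct proof of linearity for the actual criterion, from two continuous derivatives and second moments alone.

Mixing enters only through the central limit theorem of \citet{pu} for sums with nonrandom weights. The mixing assumptions of \citet{you} are taken from that theorem, which they also quote. It is the only non-textbook result we use, and neither existence nor sparsity depends on it.

Section \ref{sec:methods} gives the setting and the theorems, Section \ref{sec:examples} gives the counterexamples, and Section \ref{sec:conclusion} concludes. Complete proofs are in the supplementary material that follows.

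\section{Methods}\label{sec:methods}

\subsection{Modified Weighted Least Squares}

In \eqref{eq:model}, the points $x_t\in\mathcal D\subset\mathbb R^d$ are fixed and $\E\epsilon_t=\mu$. The first $s$ coordinates of $\theta_0$ are nonzero and the other $p-s$ are zero. As is implicit in \citet{you}, $\theta_0$ is an interior point of $\Theta\subset\mathbb R^p$. Write $y$ and $f(\theta)$ for the $n$-vectors with entries $y_t$ and $f(x_t;\theta)$.

Given a nonrandom $n\times n$ matrix $W$ with $W\one=\one$, put $\Sigma_n=I_n-n^{-1}\one\one^T$ and $\Sigma_w=W^T\Sigma_nW$. The criterion and its penalized version are
\[
S_n(\theta)=(y-f(\theta))^T\Sigma_w(y-f(\theta)),\qquad
Q_n(\theta)=S_n(\theta)+n\sum_{i=1}^p p_{\tau_n}(|\theta_i|).
\]
Since $\Sigma_w\one=0$, the mean $\mu$ drops out of both. The penalty $p_{\tau_n}$ is continuous on $[0,\infty)$ and has derivative $q_{\tau_n}$ on $(0,\infty)$.

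\subsection{Notations and Assumptions}

\begin{definition}
For a sequence $\{\xi_t\}$, define
\begin{gather*}
\alpha(m)=\sup|P(A\cap B)-P(A)P(B)|,\qquad \phi(m)=\sup|P(B\mid A)-P(B)|,\\
\rho(m)=\sup|\operatorname{corr}(X,Y)|.
\end{gather*}
The suprema run over all $k$, all events $A$ and square-integrable variables $X$ determined by $\{\xi_t:t\le k\}$, and all $B$ and $Y$ likewise determined by $\{\xi_t:t\ge k+m\}$, for which the expressions are defined. The sequence is $\alpha$-, $\phi$- or $\rho$-mixing if the corresponding coefficient tends to zero.
\end{definition}

Let $\Sigma_\epsilon$ be the covariance matrix of $\epsilon=(\epsilon_1,\dots,\epsilon_n)^T$. Let $\lambda_\epsilon$ and $\lambda_w$ be the largest eigenvalues of $\Sigma_\epsilon$ and $\Sigma_w$, and set
\[
a_n=(\lambda_\epsilon/n)^{1/2}.
\]
The first and second partial derivatives of $f(\theta)$ are the $n$-vectors $f_k(\theta)$ and $f_{kl}(\theta)$. An omitted argument means $\theta_0$, and $\dot F=(f_1,\dots,f_p)$. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for the usual vector norms and the matrix norms they induce. The first $s$ coordinates of a vector $v$ form $v_{(1)}$. The leading $s\times s$ block of a matrix $A$ is $A_{11}$, and $A_{11}^{-1}$ is the inverse of that block.

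The next two assumptions are those of \citet{you}, with their numbering.

\begin{assumption}\label{as:model}\leavevmode
\begin{enumerate}[(1)]
\item $\mathcal D\times\Theta$ is compact, and $f$ has two continuous derivatives on it.
\item With $\dot F(\theta)=(f_1(\theta),\dots,f_p(\theta))$, the matrix $(\dot F^T\Sigma_w\dot F)^{-1}\dot F(\theta)^T\Sigma_w\dot F(\theta)$ tends uniformly to $I_p$ as $\theta\to\theta_0$.
\item For some positive definite $\Gamma$ and $\Gamma_\epsilon$,
\[
\frac{\dot F^T\Sigma_w\dot F}{n\lambda_w}\to\Gamma,\qquad
\frac{\dot F^T\Sigma_w\Sigma_\epsilon\Sigma_w\dot F}{n\lambda_\epsilon\lambda_w^2}\to\Gamma_\epsilon .
\]
\item $\|W\|_1\|W\|_\infty/\lambda_w=o((n\lambda_\epsilon)^{1/2})$.
\item $\lambda_\epsilon$ and $\lambda_w$ are bounded away from zero, and $a_n\to0$.
\item The variables $\epsilon_t^2$ are uniformly integrable.
\item The errors are (a) $\phi$-mixing; or (b) $\rho$-mixing with $\sum_j\rho(2^j)<\infty$; or (c) $\alpha$-mixing with $\sum_m m^{2/\delta}\alpha(m)<\infty$ and $\{|\epsilon_t|^{2+\delta}\}$ uniformly integrable, for some $\delta>0$.
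\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:pen}\leavevmode
\begin{enumerate}[(1)]
\item $c_n:=\max_{i\le s}|q_{\tau_n}(|\theta_{0i}|)|=O(a_n)$.
\item Each $q_{\tau_n}$ is a Lipschitz function.
\item $\tau_n/(\lambda_wa_n)\to\infty$.
\item $\liminf_n\inf_{0<r<Ca_n}q_{\tau_n}(r)/\tau_n>0$ for every $C>0$.
\end{enumerate}
\end{assumption}

A third condition is used only to produce the estimator and to make its centering nonrandom.

\begin{assumption}\label{as:flat}
For every $C>0$ and $i\le s$,
\[
\sup_{|r|\le Ca_n}\bigl|q_{\tau_n}(|\theta_{0i}|+r)-q_{\tau_n}(|\theta_{0i}|)\bigr|=o(\lambda_wa_n).
\]
\end{assumption}

\begin{remark}
Assumptions \ref{as:model}-(2) and \ref{as:pen}-(2) are listed for comparison only. Our proofs use neither.
\end{remark}

\begin{remark}
Assumption \ref{as:flat} is the counterpart of the vanishing second derivative required of the penalty by \citet{fanli} and \citet{yoon}. It holds for SCAD whenever $\tau_n\to0$, because $q_{\tau_n}$ is then eventually zero near each $|\theta_{0i}|$, $i\le s$. It is absent from \citet{you}. Example \ref{ex:curv} shows that it cannot be omitted for either of its two purposes.
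\end{remark}

\subsection{Theoretical results}\label{sec:results}

Call $\hat\theta$ an \emph{$a_n$-consistent local minimizer} if $\hat\theta-\theta_0=O_p(a_n)$ and $\hat\theta$ is a local minimizer of $Q_n$ with probability tending to one. The rate $b_n=a_n+c_n$ used by \citet{you} has the same order as $a_n$, by Assumption \ref{as:pen}-(1). The first theorem is auxiliary and supplies such an estimator.

\begin{theorem}\label{thm:exist}
Under Assumptions \ref{as:model}--\ref{as:flat}, for each $\varepsilon>0$ there is $C>0$ such that, for all large $n$,
\begin{equation}\label{eq:sphere}
P\Bigl(\inf_{\|v\|=C}Q_n(\theta_0+b_nv)>Q_n(\theta_0)\Bigr)>1-\varepsilon .
\end{equation}
Consequently an $a_n$-consistent local minimizer exists.
\end{theorem}

The proof uses the bounded variances implied by Assumption \ref{as:model}-(6). \citet{you} assume this for their oracle property, although not for their Theorem 1.

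For the main theorem, put
\[
\beta_n(\theta)=\bigl(q_{\tau_n}(|\theta_i|)\sgn\theta_i\bigr)_{i\le s},\qquad
V=\Gamma_{11}^{-1}(\Gamma_\epsilon)_{11}\Gamma_{11}^{-1},
\]
where an entry of $\beta_n(\theta)$ with $\theta_i=0$ is taken to be zero.

\begin{theorem}[Oracle property]\label{thm:oracle}
Under Assumptions \ref{as:model} and \ref{as:pen}, every $a_n$-consistent local minimizer $\hat\theta$ satisfies
\begin{enumerate}[(i)]
\item $P(\hat\theta_i=0)\to1$ for $s<i\le p$;
\item $\displaystyle\Bigl(\frac n{\lambda_\epsilon}\Bigr)^{1/2}\Bigl((\hat\theta-\theta_0)_{(1)}+(2\lambda_w\Gamma_{11})^{-1}\beta_n(\hat\theta)\Bigr)\dto N(0,V)$.
\end{enumerate}
If Assumption \ref{as:flat} also holds, then $\beta_n(\hat\theta)$ may be replaced by $\beta_n(\theta_0)$.
\end{theorem}

Part (i) is exactly the claim of \citet{you}. Their part (ii) is printed as
\begin{equation}\label{eq:printed}
\Bigl(\frac n{\lambda_\epsilon}\Bigr)^{1/2}\Bigl((\hat\theta-\theta_0)_{(1)}+\bigl((2\lambda_w\Gamma)^{-1}\bigr)_{11}\beta_n(\theta_0)\Bigr)\dto N\bigl(0,(\Gamma^{-1}\Gamma_\epsilon\Gamma^{-1})_{11}\bigr).
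\end{equation}
It is derived by setting all $p$ partial derivatives of $Q_n$ to zero and inverting $\Gamma$. But $Q_n$ is not differentiable in the coordinates estimated as zero, so only $s$ equations are available.

Under Assumptions \ref{as:model}--\ref{as:flat}, Theorem \ref{thm:oracle} proves \eqref{eq:printed} in every case in which it is true. Indeed, the left side of \eqref{eq:printed} is a sequence converging to $N(0,V)$ plus the bounded nonrandom vector
\[
\delta_n=\bigl((\Gamma^{-1})_{11}-\Gamma_{11}^{-1}\bigr)\beta_n(\theta_0)/(2\lambda_wa_n).
\]
Thus \eqref{eq:printed} holds if and only if $\delta_n\to0$ and $(\Gamma^{-1}\Gamma_\epsilon\Gamma^{-1})_{11}=V$. This is so, for instance, when the off-diagonal block of $\Gamma$ vanishes.

\section{Examples}\label{sec:examples}

These examples justify the changes to the statement and play no part in its proof. Take $f(x;\theta)=x^T\theta$, $\mathcal D=\Theta=[-2,2]^2$, $\theta_0=(1,0)^T$, $W=I_n$ and independent $N(0,1)$ errors. Let $x_t$ cycle through $(1,2)$, $(-1,0)$, $(1,0)$, $(-1,-2)$. Assumption \ref{as:model} holds with $\lambda_w=\lambda_\epsilon=1$ and
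\[
\Gamma=\Gamma_\epsilon=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad
\Gamma^{-1}=\begin{pmatrix}2&-1\\-1&1\end{pmatrix}.
\]
Let $\tau_n=n^{-1/4}$ and, for a constant $\kappa\ge0$,
\[
q_{\tau_n}(r)=\min\{\tau_n,(3.7\tau_n-r)_+/2.7\}+\kappa(1-r)_+ .
\]
Assumption \ref{as:pen} holds, with $c_n=0$ for large $n$ and a Lipschitz constant independent of $n$. Let $\tilde\theta$ minimize $S_n(\cdot,0)$, so that $n^{1/2}(\tilde\theta-1)\dto N(0,1)$.

\begin{example}[The covariance]
For $\kappa=0$ the penalty is SCAD, and Theorem \ref{thm:exist} applies. If $\hat\theta_2=0$ and $\hat\theta_1$ is near $1$, where the penalty is eventually constant, then $\hat\theta_1=\tilde\theta$. So part (i) forces the limiting variance to be $1=V$, whereas \eqref{eq:printed} gives $2$.
\end{example}

\begin{example}[The curvature of the penalty]\label{ex:curv}
For any $n^{-1/2}$-consistent local minimizer, put $U_n=n^{1/2}(\hat\theta_1-1)$. Theorem \ref{thm:oracle} gives
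\begin{equation}\label{eq:kink}
U_n+\tfrac\kappa2(-U_n)_+\dto Z\sim N(0,1).
\end{equation}
For $\kappa=4$ the left side is $|U_n|$, which is impossible. Hence no such minimizer exists, and \eqref{eq:sphere} fails under Assumptions \ref{as:model} and \ref{as:pen} alone.

For $\kappa=1$ the minimizer does exist. On $(1/2,3/2)$, the derivative of $Q_n(r,0)/n$ is $2(1+o(1))(r-\tilde\theta)+(1-r)_+$. Its slope is eventually at least $1/2$, so it has a zero $\hat\theta_1=1+O_p(n^{-1/2})$. At $(\hat\theta_1,0)$ we have $n^{-1}\partial S_n/\partial\theta_2=o_p(1)$, while $q_{\tau_n}(0+)\ge1$. This point is therefore a local minimizer with probability tending to one. By \eqref{eq:kink}, $U_n\dto\min(Z,2Z)$, and no nonrandom centering gives a normal limit.
\end{example}

\section{Conclusion}\label{sec:conclusion}

One expansion of the score yields existence, sparsity and the limit law. Mixing is needed only to identify the limit of a single linear statistic, $Z_n$ below. Parts (4) and (7) of Assumption \ref{as:model} may therefore be replaced by any condition ensuring $Z_n\dto N(0,\Gamma_\epsilon)$.

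\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\bigskip
\begin{center}\large\bf Supplementary Material\end{center}

\section{Proof of Theorems}

Put $\eta=\epsilon-\mu\one$ and define
\[
\ip vw=\frac{v^T\Sigma_ww}{n\lambda_w},\qquad
Z_n=\frac1{a_n}\bigl(\ip{f_k}\eta\bigr)_{k\le p},\qquad
G_n(u)=\frac{\nabla S_n(\theta_0+a_nu)}{2n\lambda_wa_n}.
\]
Assumption \ref{as:model}-(3) says that $\ip{f_k}{f_l}\to\Gamma_{kl}$ and $\var(Z_n)\to\Gamma_\epsilon$. Since $\E Z_n=0$, we have $Z_n=O_p(1)$. The definitions of $\lambda_w$ and $\lambda_\epsilon$ give
\begin{align}
|\ip vw|&\le\|v\|_\infty\, n^{-1/2}\|w\|\le\|v\|_\infty\|w\|_\infty&&\text{for all }v,w,\label{eq:cs}\\
\E\ip v\eta^2&\le\frac{\lambda_\epsilon\|\Sigma_wv\|^2}{n^2\lambda_w^2}\le a_n^2\|v\|_\infty^2&&\text{for nonrandom }v.\label{eq:var}
\end{align}

\begin{lemma}\label{lem:score}
Under Assumption \ref{as:model}-(1), (3), (5) and (6), for every $C>0$,
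\[
\sup_{\|u\|\le C}\|G_n(u)-\Gamma u+Z_n\|=o_p(1).
\]
\end{lemma}

\begin{proof}
Let $\theta=\theta_0+a_nu$, and form the difference quotients
\[
\Delta=\frac{f(\theta)-f(\theta_0)}{a_n},\qquad \Delta_k=\frac{f_k(\theta)-f_k}{a_n}.
\]
Since $y-f(\theta)=\mu\one+\eta-a_n\Delta$ and $\Sigma_w\one=0$, the $k$th coordinate of $G_n(u)$ is $a_n^{-1}\ip{f_k(\theta)}{a_n\Delta-\eta}$. That is,
\begin{equation}\label{eq:identity}
G_{n,k}(u)=\ip{f_k(\theta)}\Delta-Z_{n,k}-\ip{\Delta_k}\eta .
\end{equation}
The first two derivatives of $f$ are bounded and uniformly continuous on $\mathcal D\times\Theta$, and $a_n\to0$. Hence
\[
f_k(\theta)=f_k+o(1),\qquad \Delta=\sum_lu_lf_l+o(1),\qquad \Delta_k=\sum_lu_lf_{kl}+o(1),
\]
where the remainders tend to zero in $\|\cdot\|_\infty$, uniformly over $\|u\|\le C$. By \eqref{eq:cs}, the first term of \eqref{eq:identity} is $(\Gamma u)_k+o(1)$ uniformly, and the last satisfies
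\[
\sup_{\|u\|\le C}|\ip{\Delta_k}\eta|\le C\sum_l|\ip{f_{kl}}\eta|+o(1)\,n^{-1/2}\|\eta\| .
\]
The sum is $O_p(a_n)$ by \eqref{eq:var}. Also $n^{-1}\E\|\eta\|^2\le\sup_t\E\epsilon_t^2<\infty$. So the right side is $o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
By Assumptions \ref{as:model}-(5) and \ref{as:pen}-(1), there is $K\ge1$ with $b_n\le Ka_n$ and $c_n\le K\lambda_wa_n$ for large $n$. Fix $C$. For $\|v\|=C$ write $b_nv=a_nu$, so that $C\le\|u\|\le KC$.

For large $n$, Assumption \ref{as:flat} gives $|q_{\tau_n}|\le2K\lambda_wa_n$ within distance $KCa_n$ of each $|\theta_{0i}|$, $i\le s$. On moving from $\theta_0$ to $\theta_0+a_nu$, the first $s$ penalty terms of $Q_n$ therefore change by at most $2n\lambda_wa_n^2K\sqrt s\,\|u\|$ in total. The other penalty terms do not decrease, by Assumption \ref{as:pen}-(4). Let $\gamma>0$ be the least eigenvalue of $\Gamma$. Lemma \ref{lem:score} gives, uniformly in these $u$,
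\begin{align*}
\frac{Q_n(\theta_0+a_nu)-Q_n(\theta_0)}{2n\lambda_wa_n^2}
&\ge\int_0^1u^TG_n(ru)\,dr-K\sqrt s\,\|u\|\\
&\ge\|u\|\Bigl(\frac{\gamma C}2-\|Z_n\|-K\sqrt s-o_p(1)\Bigr).
\end{align*}
Since $Z_n=O_p(1)$, a large $C$ gives \eqref{eq:sphere}.

Let $C_j$ be a constant in \eqref{eq:sphere} for $\varepsilon=1/j$. Take the least $j$ for which that event occurs and the closed ball of radius $C_jb_n$ about $\theta_0$ lies in $\Theta$. This index exists with probability tending to one and is $O_p(1)$. Let $\hat\theta$ be the lexicographically first minimizer of $Q_n$ on that ball, or $\theta_0$ if there is no such $j$. A minimizer cannot lie on the boundary, so $\hat\theta$ is an $a_n$-consistent local minimizer.
\end{proof}

We use the following form of Theorem 2.2 of \citet{pu}.

\begin{clt}
Let $\{\xi_t\}$ be centered and satisfy conditions (6) and (7) of Assumption \ref{as:model}, with $\inf_t\var(\xi_t)>0$ in case (c). Let $h_n\in\mathbb R^n$ be nonrandom, with $\sup_n\|h_n\|<\infty$, $\|h_n\|_\infty\to0$ and $\var(\sum_th_{nt}\xi_t)=1$. Then $\sum_th_{nt}\xi_t\dto N(0,1)$.
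\end{clt}

\begin{lemma}\label{lem:Z}
Under Assumption \ref{as:model}, $Z_n\dto N(0,\Gamma_\epsilon)$.
\end{lemma}

\begin{proof}
For $v\ne0$ we have $v^TZ_n=h_n^T\eta$ with $h_n=\Sigma_w\dot Fv/(\lambda_w\sqrt{n\lambda_\epsilon})$. The entries of $\dot Fv$ are bounded, and $\|\Sigma_w\|_\infty\le2\|W\|_1\|W\|_\infty$. So $\|h_n\|=O(\lambda_\epsilon^{-1/2})=O(1)$ by (5), and $\|h_n\|_\infty\to0$ by (4). Since $\var(h_n^T\eta)\to v^T\Gamma_\epsilon v>0$, the central limit theorem applies after normalizing $h_n$, and the Cram\'er--Wold device gives the result.

This leaves case (c) with $\inf_t\var(\eta_t)=0$. There, apply the theorem to $\xi_t=\eta_t+g_t$, where the $g_t$ are independent $N(0,1)$ variables independent of $\eta$. The coefficients $\alpha(m)$ do not increase: for past and future events $A$ and $B$, we have $|P(A\cap B\mid g)-P(A\mid g)P(B\mid g)|\le\alpha(m)$, and $P(A\mid g)$ and $P(B\mid g)$ are independent. The variance $\sigma_n^2=\var(h_n^T\eta)+\|h_n\|^2$ is bounded away from $0$ and $\infty$, so
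\[
e^{-\|h_n\|^2/2}\,\E e^{\mathrm iv^TZ_n}=\E e^{\mathrm ih_n^T\xi}=e^{-\sigma_n^2/2}+o(1).
\]
As $\|h_n\|$ is bounded, $\E e^{\mathrm iv^TZ_n}\to e^{-v^T\Gamma_\epsilon v/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Since $\hat u=(\hat\theta-\theta_0)/a_n$ is $O_p(1)$, Lemma \ref{lem:score} gives
\begin{equation}\label{eq:linear}
G_n(\hat u)=\Gamma\hat u-Z_n+o_p(1)=O_p(1).
\end{equation}
With probability tending to one, $\hat\theta$ is a local minimizer in the interior of $\Theta$, and then
\begin{equation}\label{eq:foc}
G_{n,i}(\hat u)+\frac{q_{\tau_n}(|\hat\theta_i|)\sgn\hat\theta_i}{2\lambda_wa_n}=0\qquad\text{whenever }\hat\theta_i\ne0 .
\end{equation}

\emph{Proof of (i).} For each $C$, Assumption \ref{as:pen}-(3) and (4) give
\[
m_n(C):=\inf_{0<r<Ca_n}\frac{q_{\tau_n}(r)}{2\lambda_wa_n}\to\infty .
\]
For $i>s$, \eqref{eq:foc} implies
\[
P(\hat\theta_i\ne0)\le P(\|\hat u\|\ge C)+P\bigl(\|G_n(\hat u)\|\ge m_n(C)\bigr)+o(1).
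\]
The middle term tends to zero by \eqref{eq:linear}. Let $n\to\infty$ and then $C\to\infty$.

\emph{Proof of (ii).} By (i) and consistency, with probability tending to one the nonzero coordinates of $\hat\theta$ are exactly the first $s$. On that event $(\Gamma\hat u)_{(1)}=\Gamma_{11}\hat u_{(1)}$. Substituting \eqref{eq:linear} into \eqref{eq:foc} for $i\le s$ gives
\[
\Gamma_{11}\hat u_{(1)}+\frac{\beta_n(\hat\theta)}{2\lambda_wa_n}=(Z_n)_{(1)}+o_p(1).
\]
Multiply by $\Gamma_{11}^{-1}$ and apply Lemma \ref{lem:Z} to obtain (ii).

Finally, $\sgn\hat\theta_i=\sgn\theta_{0i}$ for all $i\le s$ with probability tending to one. Since $\hat u=O_p(1)$, Assumption \ref{as:flat} gives $\beta_n(\hat\theta)-\beta_n(\theta_0)=o_p(\lambda_wa_n)$, which proves the last assertion.
\end{proof}

\end{document}
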